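\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{definition*}{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hol}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Err}{\mathrm{CalErr}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

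\title{Beyond Proper Calibration:\\ The $\sqrt{T}$ Rate Ends at Quadratic Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper calibration, the notion behind the near-optimal omnipredictors of Okoroafor, Kleinberg and Kim, tests forecasts against weight functions of bounded variation. It can be achieved online with error $\tilde O(\sqrt T)$, which is impossible for $\ell_1$-calibration. We determine how far it can be strengthened along the scale of $q$-variation, which joins proper calibration ($q=1$) to $\ell_1$-calibration ($q=\infty$). The $\tilde O(\sqrt T)$ rate is achievable if and only if $q\le 2$. Past this threshold, for $2\le q\le 5/2$, the minimax error is $T^{2/3-1/(3q)\pm o(1)}$. The lower bound needs only an oblivious adversary and H\"older continuous weights. As a consequence, the classical $T^{2/3}$ rate for $\ell_1$-calibration, which is known to be beatable, becomes optimal again at the threshold. Every forecaster with error $T^{1/2+o(1)}$ at $q=2$ has $\ell_1$-calibration error at least $T^{2/3-o(1)}$. A single polynomial-time forecaster matches all of these bounds.
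\end{abstract}

\tableofcontents

\section{Introduction}

Calibrated forecasts can be used by many decision makers at once, but they are expensive to produce. This has motivated a search for weaker notions that keep the benefits at a lower price. Many of these notions are obtained by restricting the functions with which the forecasts are tested.

\begin{definition*}[Weighted Calibration]
Let $\W$ be a class of functions $w:[0,1]\to[-1,1]$. For forecasts $p_1,\dots,p_T\in[0,1]$ and outcomes $y_1,\dots,y_T\in\{0,1\}$, put
\[
\bias(w)=\sum_{t=1}^T w(p_t)(y_t-p_t),\qquad \Err(\W)=\sup_{w\in\W}|\bias(w)|.
\]
\end{definition*}

Allowing all functions gives $\ell_1$-calibration. The approach of \citet{FV98} achieves error $O(T^{2/3})$, and this remained the best rate until \citet{DDFGKO25} improved the exponent. \citet{QV21} showed that $\tilde O(\sqrt T)$ is out of reach. The minimax exponent $\gamma^*$ is now known to lie between $0.58008$ and $0.60791$ \citep{Noarov26}.

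\citet{OKK25} showed that omniprediction needs much less. Their \emph{proper calibration} uses only the weights $\ell(\cdot,1)-\ell(\cdot,0)$ that come from bounded proper losses $\ell$.

\begin{theorem*}[\citealp{OKK25}]
Proper calibration error is within a constant factor of the calibration error for threshold weights. An online forecaster can keep it at $O(\sqrt{T\log T})$ in expectation.
\end{theorem*}

Together with multiaccuracy, this guarantee yields their $\tilde O(\sqrt T)$ regret bound for omniprediction. The rate is optimal up to logarithms, so the room for improvement lies in the class of weights. Thresholds generate the functions of bounded variation, and there are many classes between these and arbitrary functions. \emph{How much stronger than proper calibration can a guarantee be while keeping the $\sqrt T$ rate? What is the rate beyond that point?}

\paragraph{Our Contributions.}
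We study these questions for weights of bounded $q$-variation and for H\"older weights.
\begin{itemize}
\item \textbf{A Sharp Threshold.} The $\tilde O(\sqrt T)$ rate extends from bounded variation to bounded quadratic variation. For every $q>2$ it fails by a polynomial factor.
\item \textbf{Exact Exponents.} For $2\le q\le 5/2$ the minimax exponent is $\frac23-\frac1{3q}$. We know of no earlier weight class, for binary forecasting without contexts, whose minimax exponent is an explicit number above $1/2$.
\item \textbf{Optimality of $T^{2/3}$.} Among forecasters that keep the $\sqrt T$ rate up to $q=2$, the exponent $\frac23-\frac1{3q}$ is optimal for every $q\in[2,\infty]$. In particular, none of them breaks the $T^{2/3}$ barrier.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:overview} states the results and explains the ideas, and Section~\ref{sec:related} covers related work and open questions. Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:upper} gives the forecaster. Sections~\ref{sec:escape} and~\ref{sec:lower} prove the lower bound, and Section~\ref{sec:rigid} applies it to $\ell_1$-calibration.

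\subsection{Overview of Contributions}\label{sec:overview}

\paragraph{Basic Preliminaries.}
For $1\le q<\infty$, let $\V_q$ be the class of $w:[0,1]\to[-1,1]$ with $q$-variation at most one:
\[
\sum_{i=1}^m |w(v_i)-w(v_{i-1})|^q\le 1\qquad\text{whenever } 0\le v_0<\dots<v_m\le 1 .
\]
Let $\V_\infty$ contain all $w:[0,1]\to[-1,1]$. For $0\le\alpha\le1$, let $\Hol_\alpha$ be the class of $w:[0,1]\to[-1,1]$ with $|w(u)-w(v)|\le|u-v|^\alpha$ for all $u\ne v$. Then $\Hol_{1/q}\subseteq\V_q$, and both classes grow with $q$. Up to constant factors, $\Err(\V_1)$ is the proper calibration error. The errors $\Err(\Hol_1)$ and $\Err(\V_\infty)$ are those of smooth calibration and $\ell_1$-calibration. We prove upper bounds for $\V_q$ and lower bounds for $\Hol_{1/q}$, so each result applies to both scales. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
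\begin{tabular}{l|c|l}
\textbf{Weights} & \textbf{Minimax error} & \textbf{Source}\\ \hline
$q=1$ (proper calibration) & $\tilde\Theta(\sqrt T)$ & \citet{OKK25}\\
$1<q\le2$ & $\tilde\Theta(\sqrt T)$ & Theorem~\ref{res:upper}; \citet{JG26}\\
$2<q\le 5/2$ & $T^{2/3-1/(3q)\pm o(1)}$ & Theorems~\ref{res:upper} and~\ref{res:lower}\\
$5/2<q<\infty$ & at least $T^{8/15-o(1)}$ & Theorem~\ref{res:lower}\\
$q=\infty$ ($\ell_1$-calibration) & $T^{\gamma^*\pm o(1)}$ & \citet{Noarov26}\\ \hline
$2\le q\le\infty$, given $T^{1/2+o(1)}$ at $q=2$ & $T^{2/3-1/(3q)\pm o(1)}$ & Theorems~\ref{res:upper} and~\ref{res:rigid}
\end{tabular}
\caption{Expected calibration error against weights of bounded $q$-variation.}
\label{tab}
\end{table}

\subsubsection{One Forecaster for Every Variation Exponent}

We begin with the improvement that is possible.

\begin{result}\label{res:upper}
There is a polynomial-time forecaster such that, against every adaptive adversary and for every $q\in[1,\infty]$,
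\[
\E\Err(\V_q)=O\Big(T^{\max\{\frac12,\ \frac23-\frac1{3q}\}}\log^2T\Big).
\]
\end{result}

The forecaster applies the halfspace oracle of \citet{OKK25} on a grid that is refined where it is used often. It issues $O(T^{1/3})$ distinct forecasts, and any $K$ disjoint intervals have total absolute bias $\tilde O(\sqrt{KT})$. The theorem follows by approximating a weight with step functions.

\subsubsection{A Matching Lower Bound}

The bound $\sqrt{KT}$ is the size of the sampling noise in $K$ equally used bins. The forecaster of Theorem~\ref{res:upper} accepts this noise. The forecasters that beat $T^{2/3}$ do better, because they issue inaccurate forecasts on purpose to cancel earlier errors. Our main result shows that such cancellation cannot improve the exponent anywhere in a range of $q$.

\begin{result}\label{res:lower}
There is an oblivious adversary against which every forecaster has
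\[
\E\Err(\Hol_\alpha)\ge T^{(2-\alpha)/3-o(1)}\qquad\text{for every }\alpha\in[2/5,1/2].
\]
Hence the minimax error for $\V_q$ and for $\Hol_{1/q}$ is $T^{2/3-1/(3q)\pm o(1)}$ when $2\le q\le5/2$, and it is $T^{1/2+o(1)}$ if and only if $q\le2$.
\end{result}

The adversary draws a weight function $w$ together with the outcomes. Given the past, the expected value of $w$ is positive to the left of the current mean outcome and negative to its right, outside a short interval. A distant forecast therefore adds to $\bias(w)$ in expectation. Inside the short interval, $w$ is correlated with the sampling noise, so a nearby forecast adds to $\bias(w)$ as well.

The difficulty is that the mean must move. The conditional expectation of $w(v)$ is a bounded martingale, yet it has to change sign whenever the mean passes $v$. We show that this can be arranged with margin $h/2$ if the sequence of means is \emph{$h$-escaping}. This says that at every step, for each of the two directions, all later means lie in that direction with probability at least $h$.

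We then nest independent copies of an escaping sequence on $B$ positions. The amplitude of the weight shrinks by about $B^{-\alpha}$ per level, which makes $w$ H\"older continuous. Each level must dominate the levels below it, which requires $h\gtrsim B^{-\alpha}$. To match Theorem~\ref{res:upper}, the sequence must also visit $B^{1-o(1)}$ positions. A simple random walk visits enough positions, but has $h\approx1/B$. A random bisection has constant $h$, but visits only about $\log B$ positions. We combine the two into a sequence that visits $\tilde\Omega(B)$ positions and has $h\ge B^{-2/5}$.

\subsubsection{The $T^{2/3}$ Rate is Optimal at the Threshold}

A weight in $\Hol_{2/5}$ splits into a multiple of a weight in $\Hol_{1/2}$ and a small remainder. Since Theorem~\ref{res:lower} is tight at $\alpha=2/5$, this splitting gives tight conditional bounds for all rougher weights.

\begin{result}\label{res:rigid}
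Fix $\delta\ge0$. Suppose a forecaster has $\E\Err(\Hol_{1/2})\le T^{1/2+\delta+o(1)}$ against the adversary of Theorem~\ref{res:lower}. Then, against the same adversary,
\[
\E\Err(\Hol_\alpha)\ge T^{(2-\alpha)/3-4\delta-o(1)}\qquad\text{for every }\alpha\in[0,1/2].
\]
In particular, its expected $\ell_1$-calibration error is at least $T^{2/3-4\delta-o(1)}$.
\end{result}

The hypothesis holds with $\delta=0$ whenever the usual binned calibration error, with $K$ equal bins, is $\tilde O(\sqrt{KT})$ for every $K$ (Corollary~\ref{cor:bins}). So a forecaster can beat $T^{2/3}$ polynomially only by being polynomially worse than sampling noise at some bin width. For example, a forecaster with $\ell_1$-calibration error $T^{\gamma^*+o(1)}$ must have error at least $T^{0.514}$ for $\V_2$ once $T$ is large.

\subsection{Discussion of Results and Related Works}\label{sec:related}

\paragraph{Lower Bounds via Sign Preservation.}
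The closest earlier work concerns $\ell_1$-calibration. \citet{QV21} introduced the sign preservation game and played it with nested bisections. They also introduced the device of finishing the game with constant outcomes. \citet{DDFGKO25} allowed positions to be reused, and built an oblivious adversary under which each sign survives with a guaranteed probability. Our definition of an escaping sequence is taken from that property, and Algorithm~\ref{alg:bisect} is a variant of these bisections. \citet{Noarov26} characterizes $\gamma^*$ through sign preservation and shows that an oblivious adversary attains it; see also \citep{Exp26}.

Our argument uses the survival probability differently. The reductions of \citet{QV21} and \citet{DDFGKO25} count the errors that survive, which are a polynomially small fraction of those created. We use survival to penalize inaccurate forecasts, and then collect the noise at \emph{every} visited position. This is what makes the bound tight. We do not improve the unconditional bounds on $\gamma^*$.

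\paragraph{Multicalibration and Smooth Calibration.}
The plan of forcing accurate forecasts and then collecting noise appears in the $\tilde\Omega(T^{2/3})$ lower bound for multicalibration of \citet{CLNR26}. There, the tests see contexts that reveal the true means. Our tests see only the forecast. For smooth calibration \citep{KF08}, \citet{JG26} prove an $\Omega(\sqrt T)$ lower bound, which supplies the lower bound in the second row of Table~\ref{tab}. Their adversary moves with the cumulative residual, as does the finest level of our weight function.

\paragraph{Forecasting Algorithms.}
Theorem~\ref{res:upper} is assembled from known ideas. Bias bounds that scale with the frequency of an event are due to \citet{NRRX23}, and \citet{HW24} use them for decision making. The weight update is that of \citet{CMS07}. Dynamically refined bins are used by \citet{HMRZ26}. The main contribution of this paper is the lower bound.

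\paragraph{Open Questions.}
We do not determine the unconditional exponent for $q>5/2$. The formula $\frac23-\frac1{3q}$ must fail for $q\ge5.7$, where it exceeds $\gamma^*$. There is thus a second transition between $2.5$ and $5.7$. \emph{Where is it?} The constant $2/5$ is not optimized. By Theorem~\ref{thm:reduction}, a family of $B^{-\kappa}$-escaping sequences of expected length $B^{1-o(1)}$ would extend the formula to $q\le1/\kappa$. It also remains open whether $T^{-o(1)}$ can be replaced by an inverse polylogarithm, and how small the $\ell_1$-calibration error can be when only proper calibration is held at $\tilde O(\sqrt T)$.

\section{Model and Preliminaries}\label{sec:prelim}

\paragraph{Online Forecasting.}
The horizon $T$ is known. In round $t$ the forecaster draws $p_t\in[0,1]$ and the adversary chooses $y_t\in\{0,1\}$. An \emph{adaptive} adversary knows the forecaster's strategy and all earlier rounds, but does not see the current draw. An \emph{oblivious} adversary is a distribution on $\{0,1\}^T$. Asymptotic statements refer to one forecaster and one adversary for each horizon. We write $[B]=\{1,\dots,B\}$, and $\one_I$ is the indicator of a set $I$.

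\paragraph{Proper Calibration and $\V_1$.}
Every function $\one_{[\theta,1]}$ belongs to $\V_1$. Conversely, on the finite set of forecasts issued, any $w\in\V_1$ is a linear combination of such functions whose coefficients have total absolute value at most $2$. So $\Err(\V_1)$ is within a constant factor of the threshold calibration error, and hence of the proper calibration error.

\section{Calibration for Weights of Bounded $q$-Variation}\label{sec:upper}

In this section we prove Theorem~\ref{res:upper}.

\paragraph{Overview of Algorithm~\ref{alg:forecast}:}
The forecaster divides $[0,1]$ into closed dyadic intervals, called \emph{bins}. Each round it selects a bin and forecasts one of its endpoints. A bin of length $2^{-j}$ is halved once it has been selected $4^j$ times. All endpoints therefore lie on the grid of multiples of $2^{-D}$, where $D=\lfloor\log_4T\rfloor+1$.

An \emph{expert} is a pair $(z,\eta)$. Here $z=\pm\one_I$ for a set $I$ of consecutive grid points, and $\eta\in\{2^{-2},\dots,2^{-D-2}\}$. There are polynomially many experts. An expert's gain is the bias it detects, less a charge for rounding that applies only when $z$ separates the endpoints of the selected bin.

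\begin{algorithm}[ht]
\caption{Calibration for Every Variation Exponent}\label{alg:forecast}
\begin{algorithmic}[1]
\State Start with the single bin $[0,1]$, and with $\omega_{z,\eta}=1$ for every expert
\For{$t=1,\dots,T$}
\State Let $f(v)=\sum_{z,\eta}\omega_{z,\eta}\,\eta\,z(v)$
\If{$f(0)\le0$} select the first bin and forecast $p_t=0$
\ElsIf{$f(1)\ge0$} select the last bin and forecast $p_t=1$
\Else{} select a bin $[a,b]$ with $f(a)>0\ge f(b)$, and draw $p_t\in\{a,b\}$ so that $\E f(p_t)=0$
\EndIf
\State Let $[a_t,b_t]$ be the selected bin, and observe $y_t$
\State Let $g_t(z)=z(p_t)(y_t-p_t)-(b_t-a_t)\,|z(a_t)-z(b_t)|$
\State Multiply each $\omega_{z,\eta}$ by $1+\eta\,g_t(z)$
\State Halve the selected bin if it has now been selected $(b_t-a_t)^{-2}$ times
\EndFor
\end{algorithmic}
\end{algorithm}

Since $|g_t(z)|\le2$ and $\eta\le1/4$, the weights $\omega_{z,\eta}$ stay positive. Let $\Phi_t$ be their sum after round $t$.

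\begin{lemma}[Halfspace Oracle]\label{lem:half}
The sequence $\Phi_t$ is a supermartingale.
\end{lemma}
\begin{proof}
Write $[a,b]$ for the selected bin. By the triangle inequality,
\[
\Phi_t-\Phi_{t-1}\le f(p_t)(y_t-p_t)-(b-a)|f(a)-f(b)|.
\]
In the first two cases of the algorithm, $f(p_t)(y_t-p_t)\le0$. In the third case $\E f(p_t)=0$, so for either outcome
\[
\E[f(p_t)(y_t-p_t)]=\E[f(p_t)(a-p_t)]\le(b-a)|f(b)|\le(b-a)|f(a)-f(b)|.\qedhere
\]
\end{proof}

Put $\Lambda=D+\ln(1+\Phi_T)$. Lemma~\ref{lem:half} and Jensen's inequality give $\E\Lambda=O(\log T)$.

\begin{lemma}[Bias on Disjoint Intervals]\label{lem:intervals}
For all $K$ and all disjoint intervals $I_1,\dots,I_K$,
\[
\sum_{i=1}^K|\bias(\one_{I_i})|=O\Big(\Lambda\sqrt{T\min\{K,T^{1/3}\}}\Big).
\]
\end{lemma}
\begin{proof}
At most $\min\{2^j,T4^{-j}\}$ bins of length $2^{-j}$ are ever halved. Summing over $j$ shows that there are at most $6T^{1/3}$ distinct forecasts. After discarding the intervals that contain no forecast, we may assume $K\le\min\{T,6T^{1/3}\}$. It then suffices to prove a bound of $O(\Lambda\sqrt{KT})$.

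Let $n_i$ count the rounds in which $a_t$ or $b_t$ lies in $I_i$, so that $\sum_in_i\le2T$. For $z=\pm\one_{I_i}$, the gain $g_t(z)$ vanishes in all other rounds. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
\[
\eta\sum_tg_t(z)-4\eta^2n_i\le\ln\omega_{z,\eta}\le\Lambda .
\]
Choose the better sign for each $i$ and add the inequalities:
\[
\sum_i|\bias(\one_{I_i})|\le\frac{K\Lambda}{\eta}+8\eta T+\sum_i\sum_t(b_t-a_t)\,|\one_{I_i}(a_t)-\one_{I_i}(b_t)| .
\]
Some available $\eta$ lies between $\frac18\sqrt{K/T}$ and $\frac14\sqrt{K/T}$. It makes the first two terms $O(\Lambda\sqrt{KT})$.

For the last term, say that a bin \emph{straddles} $I_i$ if exactly one of its endpoints lies in $I_i$. Each $I_i$ is straddled by at most two bins of each length, so at most $2K(D+1)$ bins contribute. Each bin straddles at most two of the intervals. A bin selected $c\ge1$ times has length at most $c^{-1/2}$, so it contributes at most $2\sqrt c$. By Cauchy--Schwarz, the total is at most $2\sqrt{2K(D+1)T}$.
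\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:upper}]
For $q=\infty$, apply Lemma~\ref{lem:intervals} to the individual grid points. Now let $q<\infty$ and $w\in\V_q$. For $j\ge0$, define a step function $w_j$ by scanning the grid from left to right. On each piece, $w_j$ equals the value of $w$ at the first point of the piece. A new piece starts when $w$ differs from that value by more than $2^{-j}$. Then $|w-w_j|\le2^{-j}$ on the grid, and $w_j$ has at most $1+2^{jq}$ pieces.

Set $w_{-1}=0$. The difference $w_j-w_{j-1}$ is bounded by $3\cdot2^{-j}$ and has at most $4\cdot2^{jq}$ pieces. Telescoping and Lemma~\ref{lem:intervals} give
\[
|\bias(w)|\le1+O(\Lambda\sqrt T)\sum_{j=0}^{\lceil\log_2T\rceil}2^{-j}\min\{2^{jq},T^{1/3}\}^{1/2}.
\]
If $q\le2$, each summand is at most $1$. If $q\ge2$, each summand is at most $2^{-j}(2^{jq})^{1/q}(T^{1/3})^{1/2-1/q}=T^{1/6-1/(3q)}$. Take the supremum over $w$ and then the expectation.
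\end{proof}

\begin{remark}[Use in Omniprediction]
The augmented proper calibrator of \citet{OKK25} also receives a number $s_t\in[-1,1]$ before each forecast, and must keep $\sum_ts_t(y_t-p_t)$ small. To obtain this, add one expert with $\eta=\frac14T^{-1/2}$ whose function in round $t$ is the constant $s_t$. Lemma~\ref{lem:half} is unchanged, and this expert pays no rounding charge. Hence $\sum_ts_t(y_t-p_t)\le\Lambda/\eta+\eta T=O(\Lambda\sqrt T)$. So Algorithm~\ref{alg:forecast} can serve as the calibrator in their online omniprediction algorithm, at a logarithmic cost.
\end{remark}

\section{Escaping Sequences}\label{sec:escape}

We now construct the random sequence that drives the adversary, and the martingales that accompany it.

\begin{definition}[Escaping Sequence]
Let $X=(x_1,\dots,x_\tau)$ be a random sequence of distinct elements of $[B]$, of random length $\tau\ge0$. It is \emph{$h$-escaping} if, conditioned on any nonempty prefix $(x_1,\dots,x_r)$ of positive probability, each of the events
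\[
\{x_i>x_r\text{ for all }r<i\le\tau\}\qquad\text{and}\qquad\{x_i<x_r\text{ for all }r<i\le\tau\}
\]
has probability at least $h$. Both events hold when $\tau=r$.
\end{definition}

\begin{theorem}[Long Escaping Sequences]\label{thm:escape}
For infinitely many $B$, there is an $8B^{-2/5}$-escaping sequence in $[B]$ with expected length at least $B/(1024\log_2^2B)$.
\end{theorem}

\subsection{Nested Bisection along a Random Walk}

Let $d$ be a sufficiently large integer, and set
\[
N=25^d,\qquad S=\binom{4d}{d},\qquad m=\lfloor N/S\rfloor,\qquad B=4mN .
\]
We use the standard estimates $(256/27)^d/(4d+1)\le S\le(256/27)^d$. They imply that $m\to\infty$ and $N/2\le mS\le N$. A \emph{cell} is an interval $[c-1,c)$ with $c\in[B]$, and we identify it with $c$.

\paragraph{Overview of Algorithm~\ref{alg:bisect}:}
A \emph{run} is a call \textsc{Bisect}$(I,d,3d)$ with $|I|=N$. By Pascal's rule it outputs $S$ points. These points have a good chance to escape, but they fill at most about a $1/m$ fraction of the cells in $I$. We therefore divide the line into blocks and move among them by a random walk. The walk returns to a typical block about $m$ times, and every visit starts a fresh run.

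\begin{algorithm}[ht]
\caption{A Long Escaping Sequence}\label{alg:bisect}
\begin{algorithmic}[1]
\Procedure{Bisect}{$I,i,j$}
\If{$i=0$ or $j=0$} output the midpoint of $I$ and \textbf{return}
\EndIf
\State \Call{Bisect}{middle half of $I$, $i-1$, $j$}, and let $z$ be its last output
\State Flip a fair coin to choose $I'$, the part of $I$ to the left or to the right of $z$
\State Place an interval $I''$ of length $(1-1/d)|I'|$ uniformly at random inside $I'$
\State \Call{Bisect}{$I''$, $i$, $j-1$}
\EndProcedure
\Statex
\State $u\gets0$
\While{$|u|<m$}
\State Let block $u$ be the interval $[\,2N(u+m-1),\ 2N(u+m)\,]$
\State Place an interval $I$ of length $N$ uniformly at random inside block $u$
\State \Call{Bisect}{$I,d,3d$}
\State Add a uniformly random sign to $u$
\EndWhile
\end{algorithmic}
\end{algorithm}

Call an output \emph{good} if every call \textsc{Bisect}$(I,i,j)$ in progress at that moment satisfies $|I|\ge2^{i+j+1}$. Whether a point is good is known when it is output. Let $X$ list the cells of the good outputs in order, keeping only the first occurrence of each cell.

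\begin{lemma}[Escape Probability]\label{lem:esc}
The sequence $X$ is $\big(2^{-d}/(4m)\big)$-escaping.
\end{lemma}
\begin{proof}
Condition on the whole execution up to an output $x$ in block $u$. Call a call \emph{pending} if it is in progress and still inside its first recursive call. There are at most $d$ pending calls, since a first recursive call lowers $i$. Their coins have not been flipped, and every later output of this run comes from the second recursive call of one of them.

With probability at least $2^{-d}$, all these coins choose the right side. Consider the pending calls from the innermost outwards. By induction, each has $z\ge x$, so its second recursive call works to the right of $x$. A later good output of the run is then the midpoint of an interval of length at least $2$ to the right of $x$. It therefore lies in a strictly higher cell.

Independently, the walk steps up and reaches $m$ before returning to $u$ with probability $\frac1{2(m-u)}\ge\frac1{4m}$. In that case all later runs lie in higher blocks. The left side is symmetric. Finally, the $r$th entry of $X$ appears at a stopping time of the execution. The bounds thus persist when we condition only on $(x_1,\dots,x_r)$.
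\end{proof}

\begin{lemma}[Most Outputs are Good]\label{lem:good}
Each of the $S$ outputs of a run is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
The shape of the recursion tree is deterministic. Fix a path from its root to an output, and follow $Y=\log_2|I|-i-j$ along the path. The output is good if $Y\ge1$ throughout. Initially $Y=(\log_225-4)d\ge0.64d$.

Passing to a first recursive call leaves $Y$ unchanged. Passing to a second recursive call adds $\log_2(2\theta)+\log_2(1-1/d)$, where $\theta=|I'|/|I|$. Since $z$ lies in the middle half of $I$, the coin chooses $\theta$ from two values in $[1/4,3/4]$ that sum to $1$. So the increment is bounded, and for large $d$ its conditional mean is at least
\[
\tfrac12\log_2\tfrac34+\log_2(1-1/d)\ge-0.21 .
\]
There are at most $3d$ such steps. For $Y$ to drop below $1$, its martingale part must therefore deviate by at least $0.01d-1$. By Kolmogorov's maximal inequality, this has probability $O(1/d)$.
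\end{proof}

\begin{lemma}[Coverage]\label{lem:cover}
The good outputs of $m$ independent runs in one block occupy at least $N/(32d^2)$ cells in expectation.
\end{lemma}
\begin{proof}
Let $G$ be the number of good outputs and $C$ the number of cells they occupy. Let $Q$ be the number of ordered pairs of good outputs in a common cell, including the pairs of an output with itself. Then $G\le\sqrt{CQ}$, so Cauchy--Schwarz gives $\E C\ge(\E G)^2/\E Q$. By Lemma~\ref{lem:good}, $\E G\ge mS/2$.

To bound $\E Q$, condition on the execution up to a good output $x$. Consider a pending call \textsc{Bisect}$(I,i,j)$. Its second recursive call has at most $2^{i+j-1}$ outputs. Moving $I''$ translates all of them, and the position of $I''$ is uniform over a range of length
\[
|I'|/d\ge|I|/(4d)\ge2^{i+j-1}/d .
\]
So in expectation at most $d$ of these outputs land in the cell of $x$. There are at most $d$ pending calls. Hence in expectation at most $d^2$ later outputs of the same run share the cell of $x$.

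Two outputs of different runs share a cell with probability at most $1/N$, because each run is translated uniformly over a range of length $N$. Altogether,
\[
\E Q\le mS+2d^2mS+(mS)^2/N\le4d^2mS .
\]
Therefore $\E C\ge mS/(16d^2)\ge N/(32d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
There are at least $m$ blocks with $|u|\le m/2$. By the gambler's ruin formula, the walk reaches such a block with probability $m/(m+|u|)\ge2/3$. After each visit it returns with probability $1-m/(m^2-u^2)\ge1-4/(3m)$. For large $m$, the block is thus visited at least $m$ times with probability at least $1/8$. The runs are independent of the walk, so Lemma~\ref{lem:cover} gives
\[
\E\tau\ge\frac m8\cdot\frac N{32d^2}=\frac B{1024d^2}\ge\frac B{1024\log_2^2B}.
\]
By Lemma~\ref{lem:esc}, it remains to check that $2^{-d}/(4m)\ge8B^{-2/5}$. Taking fifth powers, this is equivalent to $2^{21}\cdot32^d\,m^3\le625^d$. We have $m\le(4d+1)(675/256)^d$ and $32\cdot(675/256)^3<587$, so the inequality holds for large $d$.
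\end{proof}

\subsection{Martingales that Follow an Escaping Sequence}

The next lemma is the only use we make of the escaping property. It gives a bounded random variable whose conditional mean always records on which side of $u$ the sequence currently lies.

\begin{lemma}[Sign Martingale]\label{lem:mart}
Let $X$ be $h$-escaping and let $\rho=h/2$. For every real $u$ there is a function $W_u(X)\in[-1,1]$ such that, for every nonempty prefix of positive probability,
\[
\E[W_u\mid x_1,\dots,x_r]\ \begin{cases}\ge\rho&\text{if }u<x_r,\\=0&\text{if }u=x_r,\\\le-\rho&\text{if }u>x_r.\end{cases}
\]
\end{lemma}
\begin{proof}
Form the finite tree of prefixes of positive probability. Attach a leaf below each prefix at which $X$ can end. We must assign values in $[-1,1]$ to the leaves. For a node $\nu$ other than the empty prefix, let $F(\nu)$ be the set of conditional means at $\nu$ of the assignments that meet the requirements at $\nu$ and below it. This set is a closed interval, possibly empty.

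For $\nu=(x_1,\dots,x_r)$, let $\sigma(\nu)=\sgn(x_r-u)\in\{-1,0,1\}$. Let $a(\nu)$ be the conditional probability that $x_r$ and all later entries exceed $u$. Let $b(\nu)$ be the conditional probability that they are all less than $u$. At a leaf, put $\sigma=0$ and $a=b=1$. We prove by induction from the leaves that
\[
\sigma(\nu)\rho\in F(\nu),\qquad\max F(\nu)\ge a(\nu)-\rho,\qquad\min F(\nu)\le\rho-b(\nu).
\]
At a leaf $F=[-1,1]$, and the claims hold.

At a prefix $\nu$, let $A$ be the set of probability-weighted averages of points of $F$ at the children of $\nu$. By induction, $A$ is an interval that meets $[-\rho,\rho]$, with $\max A\ge a'-\rho$ and $\min A\le\rho-b'$. Here $a'$ and $b'$ are the conditional probabilities that all entries after $x_r$ are above $u$ and below $u$, respectively.
\begin{itemize}
\item If $u<x_r$, then $a(\nu)=a'\ge2\rho$ and $b(\nu)=0$. So $\max A\ge\rho$, and hence $\rho\in A$. The set $F(\nu)=A\cap[\rho,1]$ satisfies all three claims.
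\item If $u>x_r$, the argument is symmetric.
\item If $u=x_r$, then $a',b'\ge2\rho$, so $0\in A$ and $F(\nu)=\{0\}$. Since $a(\nu)=b(\nu)=0$, the claims hold.
\end{itemize}
Thus $F$ is nonempty at every child of the empty prefix, which gives the required assignment.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section we turn any escaping sequence into an adversary.

\begin{theorem}[From Escaping Sequences to Calibration]\label{thm:reduction}
Suppose there is an $h$-escaping sequence in $[B]$ with expected length $s$, where $B\ge4$. Let $R=2B$, and let $k\ge1$ satisfy $R^{3k}\le T$. There is an oblivious adversary such that, for every forecaster and every $\alpha\in(0,1]$ with $R^{-\alpha}\le h/8$,
\[
\E\Err(\Hol_\alpha)\ge\frac{(sR^{1-\alpha})^k}{2^{13}(k+1)R}.
\]
\end{theorem}

We first deduce the main result, and then give the construction and its analysis.

\begin{proof}[Proof of Theorem~\ref{res:lower}]
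Fix $\eps\in(0,1)$. By Theorem~\ref{thm:escape}, we can fix $B$ and an escaping sequence with $h=8B^{-2/5}$ and $s\ge R^{1-\eps}$. Then $R^{-\alpha}\le h/8$ for all $\alpha\ge2/5$. Take the largest $k$ with $R^{3k}\le T$, so that $R^k>T^{1/3}/R$. Theorem~\ref{thm:reduction} gives
\[
\E\Err(\Hol_\alpha)\ge\frac{T^{(2-\alpha-\eps)/3}}{2^{13}(k+1)R^3}\ge T^{(2-\alpha)/3-\eps}
\]
for all $\alpha\in[2/5,1/2]$, once $T$ is large in terms of $\eps$. Letting $\eps$ tend to zero slowly with $T$ proves the bound. The remaining claims follow from Theorem~\ref{res:upper}, the inclusions among the classes and, for $q<2$, the $\Omega(\sqrt T)$ bound for $\Hol_1$ of \citet{JG26}.
\end{proof}

\subsection{The Adversary and its Weight Function}

\paragraph{Windows.}
The \emph{core} of a closed interval $J$ is its middle half, and its \emph{collars} are the two outer quarters. Let $\phi_J$ be the continuous function that is $1$ on the core, $0$ outside the interior of $J$, and linear on each collar.

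The only \emph{window} of level $0$ is $[0,1]$. For $j<k$, the core of a level-$j$ window is cut into $B$ equal closed windows of level $j+1$. These are its \emph{children}, numbered $1,\dots,B$ from left to right. Windows of level $j$ have length $R^{-j}$. Those of level $k$ are called \emph{leaves}. Put
\[
\ell=R^{-k}\le1/8,\qquad L=\lfloor1/(32\ell^2)\rfloor\ge1/(64\ell^2).
\]

\paragraph{The Outcomes.}
The windows receive independent randomness. A window $J$ that is not a leaf receives a copy $X_J$ of the escaping sequence. A leaf $J$ with midpoint $\mu$ receives independent bits $\xi_1,\dots,\xi_L$ of mean $\mu$. Note that $\mu\in[1/4,3/4]$. Define the martingale
\[
\zeta_i=4\ell\sum_{r\le i}(\xi_r-\mu).
\]
Let $L_J$ be the first $i$ with $|\zeta_i|\ge1/2$, or $L$ if there is none. Then $|\zeta_{L_J}|\le1/2+4\ell\le1$.

To \emph{play} a leaf $J$, the adversary issues the outcomes $\xi_1,\dots,\xi_{L_J}$. To play any other window $J$, it reads $X_J$ one entry at a time and plays the child named by each entry. The adversary begins by playing $[0,1]$, and we call the resulting rounds \emph{active}. No leaf is played twice, so there are at most $B^kL\le R^{3k}\le T$ active rounds. The adversary then draws one independent fair bit and issues it as the outcome in all remaining rounds. It is oblivious and does not depend on $\alpha$.

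\paragraph{The Weight Function.}
For a leaf $J$, put $w_J=\zeta_{L_J}\phi_J$. For any other window $J$, take the variables $W_u=W_u(X_J)$ of Lemma~\ref{lem:mart}, and let $w_J$ equal
\begin{itemize}
\item $W_i$ on the core of child $i$;
\item $W_{i-1/2}$ and $W_{i+1/2}$ at the left and right endpoints of child $i$;
\item $0$ outside the interior of $J$.
\end{itemize}
Interpolate linearly on the collars of $J$ and of its children. We make one exception: for $J=[0,1]$, the function $w_J$ equals $W_{1/2}$ on the whole left collar and $W_{B+1/2}$ on the whole right collar. Finally, let
\[
w=\sum_{j=0}^k\lambda^j\sum_{J\text{ of level }j}w_J,\qquad\text{where }\lambda=R^{-\alpha}\le\rho/4\text{ and }\rho=h/2 .
\]
At any point, at most one function $w_J$ of each level is nonzero, and $|w_J|\le1$.

\begin{lemma}[Regularity]\label{lem:holder}
With $M=8(k+1)R$, we always have $w/M\in\Hol_\alpha$.
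\end{lemma}
\begin{proof}
The sum of the functions $w_J$ of level $j$ is continuous and bounded by $1$. It is linear on pieces of length at least $R^{-j-1}/4$. So its values at $u$ and $v$ differ by at most
\[
\min\{2,\ 8R^{j+1}|u-v|\}\le8\big(R^{j+1}|u-v|\big)^\alpha .
\]
Multiplying by $\lambda^j$ gives at most $8R|u-v|^\alpha$. Sum over the $k+1$ levels, and note that $|w|\le k+1$.
\end{proof}

\subsection{Every Active Round Adds Bias}

Since the adversary is oblivious, we may fix the forecaster's randomness. Let $\Gcal_t$ consist of everything the adversary has read before it reads $y_t$. This determines $p_t$ and whether round $t$ is active.

In an active round, $\Gcal_t$ also determines the windows $J_0\supset J_1\supset\dots\supset J_k$ now being played. For $j<k$, it reveals $X_{J_j}$ exactly up to the entry that names $J_{j+1}$. By independence, Lemma~\ref{lem:mart} describes the conditional means of the variables $W_u(X_{J_j})$ given $\Gcal_t$. Let $\mu$ be the midpoint of $J_k$, and let $\phi=\phi_{J_k}$. We separate the current leaf from the rest of $w$ by writing
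\[
\bar w(v)=\E\big[w(v)-\lambda^kw_{J_k}(v)\mid\Gcal_t\big].
\]

\begin{lemma}[Distant Forecasts]\label{lem:far}
In an active round, every $v\in[0,1]$ satisfies
\[
(\mu-v)\,\bar w(v)\ge\tfrac14\lambda^k\ell\,(1-\phi(v)).
\]
\end{lemma}
\begin{proof}
Both sides vanish at $v=\mu$. We treat $v<\mu$; the case $v>\mu$ is the mirror image. If $\phi(v)<1$ then $\mu-v\ge\ell/4$. It therefore suffices to show that $\bar w(v)\ge\lambda^k(1-\phi(v))$.

For $i<k$, let $e_i=\E[w_{J_i}\mid\Gcal_t]$. Lemma~\ref{lem:mart} and linear interpolation give the following facts.
\begin{enumerate}
\item[(a)] On the core of $J_{i+1}$, we have $e_i=0$.
\item[(b)] On the left collar of $J_{i+1}$, we have $e_i\ge\rho(1-\phi_{J_{i+1}})$.
\item[(c)] On the part of $J_i$ to the left of $J_{i+1}$, we have $e_i\ge\rho\,\phi_{J_i}$. For $i=0$, we have $e_0\ge\rho$ there.
\end{enumerate}
Let $j$ be the largest index with $v\in J_j$. Since $\mu$ lies in the core of $J_j$, the point $v$ lies in the core or the left collar of $J_j$. At each level $i\le j$, only the window $J_i$ can contribute at $v$. By (a), $e_i(v)=0$ for $i\le j-2$.

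If $j=k$, then (a) and (b) give
\[
\bar w(v)=\lambda^{k-1}e_{k-1}(v)\ge\lambda^{k-1}\rho\,(1-\phi(v))\ge\lambda^k(1-\phi(v)).
\]
If $1\le j<k$, then by (a), (b) and (c), the levels up to $j$ contribute at least
\[
\lambda^{j-1}\rho\,(1-\phi_{J_j}(v))+\lambda^j\rho\,\phi_{J_j}(v)\ge\rho\lambda^j .
\]
If $j=0$, the same bound $\rho\lambda^j$ follows from (c). In either case, the levels beyond $j$ contribute at most $\sum_{i>j}\lambda^i\le2\lambda^{j+1}$ in absolute value. Since $\rho\ge4\lambda$, we get $\bar w(v)\ge2\lambda^{j+1}\ge\lambda^k$.
\end{proof}

\begin{lemma}[Bias per Round]\label{lem:round}
In an active round, $\E[w(p_t)(y_t-p_t)\mid\Gcal_t]\ge\lambda^k\ell/4$.
\end{lemma}
\begin{proof}
Given $\Gcal_t$, the outcome $y_t$ has mean $\mu$ and is independent of the functions $w_J$ with $J\ne J_k$. These functions therefore contribute $(\mu-p_t)\bar w(p_t)$.

Suppose $y_t$ is the bit $\xi_i$ of the current leaf, so that $|\zeta_{i-1}|<1/2$. By optional stopping, the conditional mean of $\zeta_{L_{J_k}}$ given $\Gcal_t$ and $y_t$ is $\zeta_{i-1}+4\ell(y_t-\mu)$. The current leaf thus contributes
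\[
\lambda^k\phi(p_t)\big[\zeta_{i-1}(\mu-p_t)+4\ell\mu(1-\mu)\big]\ge\lambda^k\phi(p_t)\Big[-\frac\ell4+\frac{3\ell}4\Big].
\]
Here we used $\mu\in[1/4,3/4]$, and that $|\mu-p_t|\le\ell/2$ whenever $\phi(p_t)>0$. Adding the bound of Lemma~\ref{lem:far} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For a leaf $J$, we have $\E\zeta_{L_J}^2\le4\ell^2L\le1/8$. By Markov's inequality, $L_J=L$ with probability at least $1/2$. The expected number of leaves played is $s^k$, and $L_J$ is independent of whether $J$ is played. So the expected number of active rounds is at least $s^kL/2\ge s^k/(128\ell^2)$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:active}
\E\sum_{t\text{ active}}w(p_t)(y_t-p_t)\ge\frac{\lambda^k\ell}4\cdot\frac{s^k}{128\ell^2}=\frac{(sR^{1-\alpha})^k}{512}.
\end{equation}

Let $w^*=\max\{w,0\}$ if the adversary's final fair bit is $1$, and $w^*=\min\{w,0\}$ if it is $0$. By Lemma~\ref{lem:holder}, $w^*/M\in\Hol_\alpha$. Every inactive round contributes a nonnegative amount to $\bias(w^*)$. The final bit is independent of $w$ and of the active rounds, so the active rounds contribute half of the left side of \eqref{eq:active} in expectation. Therefore
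\[
\E\Err(\Hol_\alpha)\ge\frac{\E\bias(w^*)}M\ge\frac{(sR^{1-\alpha})^k}{1024\,M}.\qedhere
\]
\end{proof}

\section{Consequences for $\ell_1$-Calibration}\label{sec:rigid}

We prove Theorem~\ref{res:rigid} using a standard decomposition of H\"older functions.

\begin{lemma}[Interpolation]\label{lem:interp}
For all forecasts and outcomes, all $\alpha\in[0,2/5]$ and all $r\in(0,1]$,
\[
\Err(\Hol_{2/5})\le r^{-1/10}\,\Err(\Hol_{1/2})+2r^{2/5-\alpha}\,\Err(\Hol_\alpha).
\]
\end{lemma}
\begin{proof}
Given $w\in\Hol_{2/5}$, define
\[
w_1(u)=\min_{v\in[0,1]}\big\{w(v)+r^{-1/10}|u-v|^{1/2}\big\},\qquad w_0=w-w_1 .
\]
Then $-1\le w_1\le w$, and $r^{1/10}w_1\in\Hol_{1/2}$ because the square root is subadditive. For every $x\ge0$ we have $x^{2/5}\le r^{2/5}+r^{-1/10}x^{1/2}$, so $0\le w_0\le r^{2/5}$.

Let $x=|u-v|>0$. If $x\ge r$, then $|w_0(u)-w_0(v)|\le r^{2/5}\le r^{2/5-\alpha}x^\alpha$. If $x\le r$, then
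\[
|w_0(u)-w_0(v)|\le x^{2/5}+r^{-1/10}x^{1/2}\le2x^{2/5}\le2r^{2/5-\alpha}x^\alpha .
\]
Hence $w_0/(2r^{2/5-\alpha})\in\Hol_\alpha$. The claim follows because $\bias$ is linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:rigid}]
For $\alpha\ge2/5$, the claim is contained in Theorem~\ref{res:lower}. Let $\alpha<2/5$. If $\delta\ge1/30$, then $(2-\alpha)/3-4\delta\le8/15$, and the claim follows from Theorem~\ref{res:lower} because $\Hol_{2/5}\subseteq\Hol_\alpha$.

Otherwise, fix $0<\eps<1/30-\delta$ and put $r=T^{-1/3+10(\delta+\eps)}$. Take expectations in Lemma~\ref{lem:interp}. The left side is at least $T^{8/15-o(1)}$. The first term on the right is at most $T^{8/15-\eps+o(1)}$, which is negligible in comparison. Therefore
\[
\E\Err(\Hol_\alpha)\ge r^{\alpha-2/5}\,T^{8/15-o(1)}\ge T^{(2-\alpha)/3-4(\delta+\eps)-o(1)} .
\]
Since $\eps$ can be taken arbitrarily small, the bound follows. For $\ell_1$-calibration, take $\alpha=0$ and use $\Hol_0\subseteq\V_\infty$.
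\end{proof}

We close with the version for binned error. Partition $[0,1]$ into $K$ intervals $I_1,\dots,I_K$ of equal length, each closed on the left. Let $\mathrm{BinErr}_K=\sum_i|\bias(\one_{I_i})|$.

\begin{corollary}[Binned Calibration]\label{cor:bins}
Fix $\delta\ge0$. Suppose a forecaster guarantees $\E\mathrm{BinErr}_K\le T^{\delta+o(1)}\sqrt{KT}$, uniformly over oblivious adversaries and powers of two $K$. Then some oblivious adversary forces its expected $\ell_1$-calibration error to be at least $T^{2/3-4\delta-o(1)}$. For $\delta=0$, Algorithm~\ref{alg:forecast} meets the hypothesis and attains the exponent $2/3$.
\end{corollary}
\begin{proof}
Let $w\in\Hol_{1/2}$. On each of the $2^j$ bins, let $w_j$ equal the value of $w$ at the left endpoint. Then $|w_0|\le1$ and $|w-w_j|\le2^{-j/2}$. Also $|w_j-w_{j-1}|\le2^{-j/2}$ for $j\ge1$. Telescoping gives
\[
\Err(\Hol_{1/2})\le\sqrt T+\sum_{j=0}^{\lceil\log_2T\rceil}2^{-j/2}\,\mathrm{BinErr}_{2^j}.
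\]
The right side has expectation at most $T^{1/2+\delta+o(1)}$, so Theorem~\ref{res:rigid} applies. The last claim follows from Lemma~\ref{lem:intervals}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.26869(2026)]{Exp26}
The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Collina et~al.(2026)]{CLNR26}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem[Dagan et~al.(2025)]{DDFGKO25}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

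\bibitem[Foster and Vohra(1998)]{FV98}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.

\bibitem[Hu and Wu(2024)]{HW24}
L.~Hu and Y.~Wu. Calibration error for decision making. arXiv:2404.13503, 2024.

\bibitem[Huang et~al.(2026)]{HMRZ26}
Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[Ji and Gu(2026)]{JG26}
K.~Ji and Q.~Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.

\bibitem[Kakade and Foster(2008)]{KF08}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1):115--130, 2008.

\bibitem[Noarov(2026)]{Noarov26}
G.~Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.

\bibitem[Noarov et~al.(2023)]{NRRX23}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

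\bibitem[Okoroafor et~al.(2025)]{OKK25}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem[Qiao and Valiant(2021)]{QV21}
M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.

\end{thebibliography}
\end{document}
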